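# An event-triggered distributed Bayes filter with a model-independent competitive ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close an event-triggered distributed Bayes filter can come to the best trade-off between accuracy and communication. The cost is the Kullback-Leibler divergence of the nodes' estimates from the centralized posterior, plus a price for each link message. Messages have unrestricted size, and many communication rounds are allowed in a sampling interval. An explicit filter is proposed in which each node transmits at a rate proportional to its own conditional expectation of the current divergence. For every model in which state and measurements have finite mutual information, and on every connected network of $N$ nodes with bidirectional links, its cost is within a factor $O(N\log^2N)$ of that of any protocol, up to an arbitrarily small additive term. The factor is $O(N)$ on strongly connected networks of bounded radius. Conversely, on every strongly connected network and for a high enough message price, any design that looks a bounded time ahead in the model loses a factor $\Omega(N)$ on some hidden Markov model. The proposed filter uses no look-ahead.

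## I. Introduction

In *distributed state estimation* (DSE) over a wireless sensor network, messages consume energy and can expose the nodes that send them. *Event-triggered* (ET) strategies therefore let each node decide from its own data when to transmit. The underlying design problem is hard. Nodes know different things, the value of one node's data depends on the data of the others, and silence itself carries information.

The *Kullback-Leibler divergence* (KLD) was used as a triggering statistic in [2]. Battistelli, Chisci, Gao and Selvi [1] combined it with consensus on posteriors [3]: a node transmits when its posterior is far from the prediction of the last density it sent. Their filter is defined for general models, and its stability is proved in the linear-Gaussian case by reduction to [4]. Related filters appear in [5], [6]. The comparison with other strategies in [1] is by simulation, against periodic and random schedules, and predictable performance is left as a goal.

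Optimal strategies have mostly been studied for a single sensor and a Gauss-Markov or suitably symmetric source [7]–[10]. The closest approximation result is that of Cogill, Lall and Hespanha [11], who obtain a factor of six for one sensor and a linear plant. Competitive tracking of adversarial data streams under a hard error tolerance is studied in [12], [13]. For multi-agent stochastic problems, optimal planning is intractable in general [14], and myopic value-of-communication rules are used as heuristics [15]. To the best of our knowledge, no ET rule for a network has been shown to approximate the optimum within a factor independent of the model.

This paper gives such a rule, for messages of unrestricted size and communication that is fast relative to sampling. Let $V$ be the cumulative expected KLD from the centralized posterior and $M$ the expected number of link messages. If state and measurements have finite mutual information and the network is strongly connected, the filter with parameter $\tau>0$ satisfies

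$$
V\le V^*+9H\tau M^*+\varepsilon,\qquad M\le \frac W\tau\,\bigl(V^*+9H\tau M^*+\varepsilon\bigr)
$$

for the pair $(V^*,M^*)$ of **every** protocol and for every horizon. Here $\varepsilon>0$ is a prescribed tolerance, while $H$ and $W$ depend only on the network. With bidirectional links one can take $H=O(\log N)$ and $W=O(N\log N)$. The competing protocol may be interactive, may signal through silence, and may be optimized for the whole model. No linearity, Gaussianity, observability, Markov property or independence of the sensors is assumed.

The resulting competitive ratio for the cost $V+\lambda M$ is $1+9HW$. A second theorem shows that, for large $\lambda$, no design with bounded look-ahead has a ratio below $\lfloor N/2\rfloor/9$ on any strongly connected network. In contrast, the fixed-threshold test of [1] has an unbounded ratio on finite-state models with two nodes.

Several ingredients are borrowed. Exponentially distributed thresholds come from the stochastic trigger of [16]. Spending on communication as fast as loss accrues is the balancing principle of rent-or-buy and inventory problems [17], [18]. Charging the error on a majority of outcomes to the error on a minority resembles the filtering argument of robust statistics [19].

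Section II states the problem and Section III describes the filter. Section IV proves the guarantee, Section V proves the lower bounds, and Section VI concludes.

## II. Distributed state estimation with costly communication

The network is a directed graph with node set $\mathcal N$, where $N=|\mathcal N|\ge2$. At each time $k=1,2,\dots$ node $i$ measures $y_k^i$. A communication node is one whose measurements are constant. Let $Y_k^i=(y_1^i,\dots,y_k^i)$ and $Y_k=(Y_k^i)_{i\in\mathcal N}$.

The *model* is the joint law of the states $x_k$ and of the measurements, all of which take values in standard Borel spaces. The *centralized posterior* $p_k$ is the conditional law of $x_k$ given $Y_k$. Two assumptions are made throughout.

**A1.** The mutual information $I(x_k;Y_k)$ is finite for each $k$.

**A2.** The network is strongly connected.

A *protocol* prescribes finitely many communication rounds at each time $k$, after the measurements have been taken. In each round a node may send messages to its out-neighbors. After the last round, node $i$ outputs a probability measure $q_k^i$ as its estimate.

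Decisions, messages and estimates are measurable functions of the node's *view*. The view consists of its measurements, the messages it has received with their arrival rounds, and the random seeds available to it. Seeds may be private or shared, and are independent of the states and measurements.

Fix weights $\omega_i\ge0$ with $\sum_i\omega_i=1$, and write $D(\cdot\|\cdot)$ for the KLD with natural logarithms. Over a horizon $K$, the loss and the cost of a protocol are

$$
V=\sum_{k=1}^K\sum_{i\in\mathcal N}\omega_i\,\mathbb E\,D(p_k\|q_k^i),\qquad J=V+\lambda M. \tag{1}
$$

Here $\lambda>0$, and $M$ is the expected number of messages up to time $K$, each traversal of an arc counting once. The infimum of $J$ over all protocols is denoted by $J_{\rm opt}$.

The following form of the chain rule will be used repeatedly. If $P$ is a random probability measure with mean $\bar P$, and $c$ is a fixed probability measure, then

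$$
\mathbb E\,D(P\|c)=\mathbb E\,D(P\|\bar P)+D(\bar P\|c). \tag{2}
$$

Let $\mathcal G_k$ be the $\sigma$-field generated by $Y_k$ and all seeds. Then $p_k$ is also the law of $x_k$ given $\mathcal G_k$. Hence the law of $x_k$ given a view $\mathcal F\subseteq\mathcal G_k$ is $\mathbb E[p_k\mid\mathcal F]$. By (2), this is the best estimate based on $\mathcal F$, and its expected loss does not increase when $\mathcal F$ grows.

## III. Event-triggered distributed Bayes filter with balanced costs

Arrange the nodes in a rooted forest, called the *reporting forest*. Its edges need not be arcs of the network. When a node *fires*, it does one of two things.

- A node $i$ that is not a root sends its view to its parent along a shortest directed path. Let $c_i$ be the length of this path.
- A root $i$ starts an *exchange*. It calls all nodes along a spanning out-tree, collects their views along a spanning in-tree, and distributes the collection along the out-tree. This takes $c_i=3(N-1)$ messages.

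Only the part of a view that is new to the recipient has to be sent. Put

$$
W=\sum_{i\in\mathcal N}c_i,\qquad H=\text{largest number of nodes on a forest path from a node to its root}.
$$

Time $k$ is divided into $L_k$ *slots* $t=(k,\ell)$, each with enough rounds for these operations. Let $\mathcal F_t^i$ be the view of node $i$ at the start of slot $t$, and define

$$
p_t^j=\mathbb E[p_k\mid\mathcal F_t^j],\qquad d_t^j=D(p_k\|p_t^j),\qquad d_t=\sum_j\omega_jd_t^j,\qquad g_t^i=\mathbb E[d_t\mid\mathcal F_t^i]. \tag{3}
$$

Thus $d_t$ is the loss the network would incur if communication stopped, and $g_t^i$ is node $i$'s estimate of it. The conditional expectations refer to the law generated by the earlier slots. They account for silence, and they are defined by forward recursion, without a fixed-point or optimization problem.

Given $\tau>0$ and independent private standard exponential variables $\xi_t^i$, each drawn in its own slot,

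$$
\text{node } i \text{ fires in slot } t \iff g_t^i>L_k\,\tau\,\xi_t^i. \tag{4}
$$

---

**Algorithm 1: Event-triggered DSE with balanced costs**

At each time $k=1,2,\dots$, each node $i$ performs the following steps.

1. **Prediction and correction.** Add $y_k^i$ to the view and update the conditional laws.
2. **Communication.** For $\ell=1,\dots,L_k$:
   - compute $g^i_{(k,\ell)}$ and apply the test (4);
   - on firing, report to the parent or, if $i$ is a root, start an exchange;
   - relay the reports of other nodes, take part in exchanges, and update the view.
3. **Output.** Let $q_k^i$ be the conditional law of $x_k$ given the view.

---

To relate (4) to the test of [1], suppose that node $i$ knows $p_t^j$. By (2),

$$
\mathbb E[d_t^j\mid\mathcal F_t^i]=D(p_t^i\|p_t^j)+\mathbb E[d_t^i\mid\mathcal F_t^i].
$$

The first term is an information gain of the kind used in [1]. The second is the information that node $i$ expects to be missing itself. It matters when, for example, the state is the parity of two independent fair bits seen by different nodes. All local posteriors then agree, although each is at divergence $\log 2$ from the centralized one.

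The analysis also covers inexact evaluation of the test. Suppose that, given its view, node $i$ fires with probability $\gamma_t^i/(L_k\tau)$, where $\gamma_t^i\in[0,L_k\tau]$ is a function of that view. All that will be needed is

$$
\mathbb E\,|\gamma_t^i-g_t^i|\le\eta_k\quad\text{for all } i \text{ and all slots } t \text{ of time } k, \tag{5}
$$

where (3) refers to the protocol actually run. For the test (4), one has $\gamma_t^i=\theta(1-e^{-g_t^i/\theta})$ with $\theta=L_k\tau$.

### A. The linear-Gaussian case

In general, (3) must be approximated, and no bound on the computational cost is claimed. A closed form exists when the system is linear and Gaussian, with positive definite prior and noise covariances, and every node is a root. In that case $H=1$ and $W=3N(N-1)$.

Condition on the data of the last exchange and on the subsequent silence, and suppose that $(x_k,Y_k)$ is Gaussian under this conditioning. Let $(\hat x_k,P_k)$ and $(\hat x_t^j,P_t^j)$ be the means and covariances of $p_k$ and $p_t^j$. With $n=\dim x_k$,

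$$
g_t^i=\frac12\sum_j\omega_j\Big\{\operatorname{tr}\big[(P_t^j)^{-1}P_k\big]-n+\log\frac{\det P_t^j}{\det P_k}+\mathbb E\Big[\|\hat x_k-\hat x_t^j\|^2_{(P_t^j)^{-1}}\Bigm|\mathcal F_t^i\Big]\Big\}.
$$

This is a convex quadratic function of node $i$'s measurements. A silent slot multiplies the joint density by $\exp(-\sum_i g_t^i/(L_k\tau))$, which preserves Gaussianity. Prediction and the addition of new measurements also preserve it. The filter therefore reduces to matrix operations on the state and the measurements taken since the last exchange.

## IV. Competitive analysis

We first show that the error in (5) can be made arbitrarily small.

**Proposition 1.** For every $\eta_k>0$, the test (4) satisfies (5) once $L_k$ exceeds a number that depends only on $\tau$, $\eta_k$ and the law of $(x_k,Y_k)$.

*Proof.* Let $\pi$ be the law of $x_k$ and $\iota=\log(dp_k/d\pi)(x_k)$. By A1, $\iota$ is integrable. Put $h=dp_t^j/d\pi$, so that

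$$
d_t^j=\mathbb E[\iota-\log h(x_k)\mid\mathcal G_k].
$$

Since $p_t^j$ is a conditional law of $x_k$,

$$
\mathbb P\{h(x_k)<e^{-u}\}=\mathbb E\int_{\{h<e^{-u}\}}h\,d\pi\le e^{-u}.
$$

Jensen's inequality then gives, for every $a>0$,

$$
\mathbb E(g_t^i-2a)_+\le\max_j\mathbb E(d_t^j-2a)_+\le\mathbb E(\iota-a)_++e^{-a}. \tag{6}
$$

On $[0,\infty)$, the function $\psi(g)=g-\theta(1-e^{-g/\theta})$ satisfies $0\le\psi'\le1$ and $0\le\psi(g)\le g^2/(2\theta)$. Hence

$$
\mathbb E|\gamma_t^i-g_t^i|=\mathbb E\,\psi(g_t^i)\le\frac{2a^2}{L_k\tau}+\mathbb E(\iota-a)_++e^{-a}.
$$

Choose $a$ large, and then $L_k$ large. ∎

The next result compares a Bayes estimate with a competitor that is exempt from loss on an unlikely event. The constant $1/e$ is the one that bounds the capacity-achieving input probabilities of binary-input channels [20].

**Proposition 2.** Let $P$ be a random probability measure with mean $\bar P$, and let $C$ be an event of probability $\beta\le1/e$. For every fixed probability measure $c$,

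$$
\mathbb E\,D(P\|\bar P)\le\mathbb E[1_{C^c}D(P\|c)]+e\,\mathbb E[1_CD(P\|\bar P)]. \tag{7}
$$

*Proof.* For $\beta=0$ this follows from (2). Otherwise, let $u$ and $v$ be the means of $P$ given $C^c$ and given $C$. Put $\kappa=e-1$ and $r=(1-\beta)/\beta\ge\kappa$. We claim that

$$
(1-\beta)D(u\|\bar P)\le\kappa\beta D(v\|\bar P). \tag{8}
$$

Write $dv/d\bar P=1+z$. Then $du/d\bar P=1-z/r$ and $-1\le z\le r$. With $\varphi(w)=w\log w-w+1$, it suffices to prove pointwise that

$$
r\,\varphi(1-z/r)\le\kappa\,\varphi(1+z).
$$

Since $\varphi(w)\le(w-1)^2$, the left side is at most $z^2/r$. For the right side, use

$$
\varphi(1+z)=z^2\int_0^1\frac{1-s}{1+sz}\,ds,\qquad\varphi(1+\kappa)=1.
$$

The integral decreases in $z$. So for $z\le\kappa$ we have $\kappa\varphi(1+z)\ge z^2/\kappa\ge z^2/r$. The ratio $\varphi(1+z)/z$ increases for $z>0$. So for $\kappa\le z\le r$ we have $\kappa\varphi(1+z)\ge z\ge z^2/r$. This proves (8).

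Applying (2) given $C^c$, then (8), and then (2) given $C$ yields

$$
\begin{aligned}
\mathbb E[1_{C^c}D(P\|\bar P)]&=\mathbb E[1_{C^c}D(P\|u)]+(1-\beta)D(u\|\bar P)\\
&\le\mathbb E[1_{C^c}D(P\|c)]+\kappa\,\mathbb E[1_CD(P\|\bar P)].
\end{aligned}
$$

Adding $\mathbb E[1_CD(P\|\bar P)]$ to both sides gives (7). ∎

Now fix a horizon $K$ and put $\eta=\sum_{k\le K}\eta_k$. Sums over $t=(k,\ell)$ run over all slots with $k\le K$.

Let $s(k)$ be the last time strictly before $k$ at which an exchange occurred, with $s(k)=0$ if there was none. A *cycle* is a maximal set of times in $\{1,\dots,K\}$ with the same value of $s(k)$, together with their slots. Throughout time $k$, every node knows $s(k)$ and $Y_{s(k)}$.

The following proposition bounds the loss incurred on events that some node can recognize. The algorithm does not need to know which events these are.

**Proposition 3.** Assume (5). Let $E_t^j\in\mathcal F_t^j$ be arbitrary events, and put $E_t=\bigcup_jE_t^j$. Let $n_j(E)$ be the number of cycles containing a slot $t$ at which $E_t^j$ occurs. Then

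$$
\sum_t\frac{\mathbb E[1_{E_t}d_t]}{L_k}\le H\tau\sum_j\mathbb E\,n_j(E)+N\eta. \tag{9}
$$

*Proof.* Call node $i$ *alerted* at slot $t$ if either of the following holds:

- $E^i_{t'}$ occurred at some slot $t'\le t$ of the current cycle;
- at an earlier slot of the current cycle, a child of $i$ fired while alerted.

Call $i$ *pending* at $t$ if it is alerted and has not fired while alerted at an earlier slot of the cycle. Let $Q_t^i$ be this event. Reports contain the sender's view, so induction on $t$ shows that a node's view determines whether it is alerted. Hence $Q_t^i\in\mathcal F_t^i$.

On $E_t$ some node is alerted. Choose an alerted node of least depth, and suppose that it is not pending. Then it has already fired while alerted. It must be a root, since otherwise its parent would be alerted. Thus an exchange occurred at an earlier slot of the cycle. By the definition of a cycle, this exchange occurred at the current time, so every node knows $Y_k$ and $d_t=0$. Consequently,

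$$
1_{E_t}d_t\le\sum_i1_{Q_t^i}d_t.
$$

By the definition of $g_t^i$ and (5),

$$
\frac{\mathbb E[1_{Q_t^i}d_t]}{L_k}=\frac{\mathbb E[1_{Q_t^i}g_t^i]}{L_k}\le\tau\,\mathbb P\{Q_t^i,\ i\text{ fires at }t\}+\frac{\eta_k}{L_k}.
$$

A node fires while pending at most once per cycle. It can do so only if an event $E^j_{t'}$ occurs in that cycle, where $j$ is the node itself or one of its descendants. Each $j$ has at most $H$ ancestors, counting itself. So there are at most $H\sum_jn_j(E)$ such firings. Summing over $i$ and $t$ proves (9). ∎

The main result can now be stated.

**Theorem 1.** Let A1 and A2 hold. Run Algorithm 1 with any reporting forest and any $\tau>0$, and suppose that (5) holds. Then, for every horizon $K$ and every protocol with loss $V^*$ and expected message count $M^*$, the loss and expected message count of Algorithm 1 satisfy

$$
\max\Big\{V,\ \frac{\tau M}{W}\Big\}\le V^*+9H\tau M^*+4N\sum_{k\le K}\eta_k. \tag{10}
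$$

For every $\varepsilon>0$, the numbers $L_k$ can be chosen so that the last term is at most $\varepsilon$ for all $K$.

*Proof.* Denote the competing protocol by $\Pi^*$, and run it on the same measurements as Algorithm 1. The right side of (10) is affine in $(V^*,M^*)$. By conditioning on its seeds, we may therefore assume that $\Pi^*$ is deterministic.

*Step 1: balancing.* Put

$$
S=\sum_t\frac{\mathbb E\,d_t}{L_k}.
$$

This is finite, since (2) gives $\mathbb E d_t^j\le I(x_k;Y_k)$. The final view at time $k$ contains the view at each slot of that time, so $V\le S$.

Let $F_i$ be the expected number of firings of node $i$. Since $\mathbb Eg_t^i=\mathbb Ed_t$, condition (5) gives $|\tau F_i-S|\le\eta$. As $M\le\sum_ic_iF_i$, it follows that

$$
\max\{V,\ \tau M/W\}\le S+\eta. \tag{11}
$$

It remains to bound $S$.

*Step 2: what a node knows about the competitor.* Fix a slot $t$ of time $k$ and write $s=s(k)$. Every node knows $Y_s$, which determines the whole run of $\Pi^*$ up to time $s$. Node $j$ can continue its own part of that run up to time $k$ under the hypothesis that it receives nothing after time $s$.

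Let $B_t^j$ be the event that $j$ sends a message in this hypothetical continuation. Let $\tilde q_t^j$ be the estimate it outputs there at time $k$. Both are determined by $\mathcal F_t^j$.

Let $C_t^j\in\mathcal G_k$ be the event that, in the actual run of $\Pi^*$, node $j$ sends or receives a message during $(s,k]$. Outside $C_t^j$, the actual estimate $q_k^{*j}$ equals $\tilde q_t^j$. Finally, define

$$
A_t^j=\{\mathbb P(C_t^j\mid\mathcal F_t^j)>1/e\},\qquad A_t=\bigcup_jA_t^j,\qquad B_t=\bigcup_jB_t^j.
$$

Up to null sets,

$$
B_t^j\subseteq C_t^j\subseteq B_t\subseteq A_t. \tag{12}
$$

For the first inclusion, a node that would send if it received nothing must either send or receive. For the second, an earliest message of $\Pi^*$ in $(s,k]$ comes from a node that has received nothing since time $s$. For the third, $B_t^j$ belongs to $\mathcal F_t^j$ and implies $C_t^j$, so $\mathbb P(C_t^j\mid\mathcal F_t^j)=1$ on $B_t^j$.

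*Step 3: comparison of the losses.* On the complement of $A_t^j$, apply Proposition 2 conditionally on $\mathcal F_t^j$, with $P=p_k$, $C=C_t^j$ and $c=\tilde q_t^j$. Adding the loss on $A_t^j$ gives

$$
\mathbb E\,d_t^j\le\mathbb E\,D(p_k\|q_k^{*j})+\mathbb E\big[(e\,1_{C_t^j\setminus A_t^j}+1_{A_t^j})\,d_t^j\big].
$$

By (12), the factor in parentheses is at most $(e-1)1_{B_t}+1_{A_t}$. Multiply by $\omega_j/L_k$ and sum over $j$ and $t$. Applying Proposition 3 to the families $B$ and $A$ gives

$$
S\le V^*+H\tau\sum_j\big[(e-1)\,\mathbb E\,n_j(B)+\mathbb E\,n_j(A)\big]+eN\eta. \tag{13}
$$

*Step 4: charging the competitor's messages.* Let $m_j$ be the number of cycles in which node $j$ sends or receives a message of $\Pi^*$. Cycles occupy disjoint sets of times and each message has two endpoints, so $\sum_j\mathbb E\,m_j\le2M^*$. By (12), $n_j(B)\le m_j$.

Let $G_t^j$ be the event that $t$ is the first slot of its cycle at which $A_t^j$ occurs. This event belongs to $\mathcal F_t^j$ and is contained in $A_t^j$. Hence

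$$
\mathbb P(G_t^j)\le e\,\mathbb P(G_t^j\cap C_t^j).
$$

The event $G_t^j\cap C_t^j$ occurs for at most one slot per cycle, and only in cycles counted by $m_j$. Summing over $t$ gives $\mathbb E\,n_j(A)\le e\,\mathbb E\,m_j$. Thus (13) becomes

$$
S\le V^*+(4e-2)H\tau M^*+eN\eta.
$$

Since $4e-2<9$ and $eN+1\le4N$, combining this with (11) proves (10). For the last assertion, apply Proposition 1 with $\eta_k=\varepsilon2^{-k}/(4N)$. ∎

It remains to choose the forest. The *radius* $R$ of the network is the least integer such that some node can be reached from every node in at most $R$ hops. The second construction below is a standard tree of small depth and weight; see [21] for the general trade-off.

**Corollary 1.** Let A1 and A2 hold, and let $\varepsilon>0$. With $\tau=\lambda/(9H)$ and sufficiently large $L_k$, Algorithm 1 satisfies, for every horizon,

$$
J\le(1+9HW)(J_{\rm opt}+\varepsilon). \tag{14}
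$$

The forest can be chosen so that

$$
HW\le4(N-1)(R+1).
$$

If all links are bidirectional, it can also be chosen so that

$$
HW\le(N-1)(1+\log_2N)(3+2\lceil\log_2N\rceil).
$$

*Proof.* By (10), $J\le(1+\lambda W/\tau)(V^*+9H\tau M^*+\varepsilon)$. Substituting $\tau$ and taking the infimum over protocols gives (14). A shortest-path in-tree to a node attaining the radius has $H=R+1$ and $W=4(N-1)$.

With bidirectional links, take a depth-first walk around a spanning tree. It has $2(N-1)$ steps. Number the nodes $0,\dots,N-1$ in order of first visit, and make $0$ the root. Give $i>0$ the parent $i-2^h$, where $2^h$ is the largest power of two dividing $i$.

Passing to the parent removes one nonzero binary digit, so $H\le1+\log_2N$. For fixed $h$, the intervals $[i-2^h,i]$ are disjoint, so the corresponding distances sum to at most the length of the walk. There are at most $\lceil\log_2N\rceil$ values of $h$. Adding the cost of the root gives $W\le(N-1)(3+2\lceil\log_2N\rceil)$. ∎

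**Remark 1 (accuracy and its prediction).** The large factor need not affect accuracy. If $0<V^*,M^*<\infty$ and $\delta>0$, the choice $\tau=\delta V^*/(9HM^*)$ gives

$$
V\le(1+\delta)V^*+\varepsilon,\qquad M\le9HW(1+1/\delta)M^*+W\varepsilon/\tau.
$$

Moreover, Step 1 gives $V\le\tau F_i+\eta$ for each node $i$. The mean firing rate of any one node therefore bounds the loss of the whole network.

**Remark 2 (mean-square error).** Theorem 1 and Corollary 1 also hold when $D(p\|q)$ is replaced, in both (1) and (3), by the squared Euclidean distance between the means, and A1 is replaced by $\mathbb E\|x_k\|^2<\infty$. Then $V$ is the excess mean-square error over the centralized filter. Identity (2) becomes the variance decomposition. Inequality (8) follows from $(1-\beta)(u-\bar P)=-\beta(v-\bar P)$. The right side of (6) is replaced by $2\,\mathbb E(2\|x_k\|^2-a)_+$, by Jensen's inequality. The proofs use no other property of $D$.

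**Remark 3 (local broadcasts).** If a transmission to all out-neighbors counts as one message, as in [1], then (10) holds with $M^*$ multiplied by the largest out-degree.

## V. Performance limits

Fix the network, the weights and $\lambda$. A *design* assigns a protocol to each model, using a fixed seed distribution. It has *look-ahead* $\Lambda\in\{0,1,\dots\}$ if, for every $k$, its decision and estimation maps up to time $k$ depend on the model only through the law of the states and measurements up to time $k+\Lambda$. No limit is placed on computation. Algorithm 1, with $L_k$ chosen by Proposition 1, has look-ahead zero.

The lower bound embeds an online covering problem into a filtering problem. Online set cover was studied in [22], and strong lower bounds for randomized algorithms are given in [23], [24]. We need a version in which the items of each request belong to different nodes, and we prove it directly.

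Put $b=\lfloor N/2\rfloor$ and number $2b$ of the nodes $0,\dots,2b-1$. Choose a positive multiple $r$ of $2b$ such that $b(1-1/b)^{r/4}\le1/2$. Set

$$
m=rb,\qquad U=\{1,\dots,r\}^m,\qquad\mathcal I=U\times\{0,\dots,b-1\}.
$$

The *item* $(u,a)\in\mathcal I$ is owned by node $(a+u_1+\dots+u_m)\bmod2b$. A *transversal* is a set of $b$ items with distinct owners. A *line of direction $j$* is a set of $r$ points of $U$ that differ only in coordinate $j$.

Given $z:U\to\{0,\dots,b-1\}$, the *requests of stage $j$*, for $1\le j\le m$, are all transversals of the form

$$
\big\{\big(u^{(a)},\,(z(u^{(a)})+a)\bmod b\big):a=0,\dots,b-1\big\}, \tag{15}
$$

where the points $u^{(a)}$ lie on one line of direction $j$. Every request meets the set $Z=\{(u,z(u)):u\in U\}$, which has $|\mathcal I|/b$ elements.

**Proposition 4.** Let $z$ be uniformly random. Let $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_m\subseteq\mathcal I$, where $I_j$ is a function of the requests of stages $1,\dots,j$ and meets every request of stage $j$. Then $\mathbb E|I_m|\ge|\mathcal I|/8$.

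*Proof.* Adding a constant modulo $b$ to $z$ along a line does not change the family (15) for that line. Hence the requests before stage $j$ depend only on differences of $z$ within blocks of points that agree in coordinates $j,\dots,m$. The points of a line of direction $j$ lie in distinct blocks. The values of $z$ on this line are therefore independent, uniform, and independent of $I_{j-1}$.

The line carries $rb$ items. Each of the $2b$ owners has $r/2$ of them, lying over distinct points. Call the line *light* if fewer than $rb/4$ of its items belong to $I_{j-1}$.

On a light line, at least $b$ owners have at least $r/4$ items outside $I_{j-1}$. Assign distinct such owners to $a=0,\dots,b-1$. Given $I_{j-1}$, the probability that the owner assigned to $a$ has no item of the form $(u,(z(u)+a)\bmod b)$ outside $I_{j-1}$ on this line is at most $(1-1/b)^{r/4}$. So, with probability at least $1/2$, the line carries a request disjoint from $I_{j-1}$. In that case $I_j\setminus I_{j-1}$ contains an item of the line.

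There are $\nu=r^{m-1}$ disjoint lines in each direction, and $|\mathcal I|=\nu rb$. Suppose that $\mathbb E|I_m|<|\mathcal I|/8$. At each stage the expected number of light lines is then at least $\nu/2$, so $\mathbb E|I_j\setminus I_{j-1}|\ge\nu/4$. Summing gives $\mathbb E|I_m|\ge m\nu/4=|\mathcal I|/4$, a contradiction. ∎

**Theorem 2.** For each $N\ge2$ there is a $\lambda_0$ with the following property. Take any strongly connected network of $N$ nodes, any weights, any $\lambda\ge\lambda_0$ and any design with finite look-ahead. Then there are a horizon and a time-varying finite-state hidden Markov model, in which every node has a sensor, such that

$$
J\ge\frac{\lfloor N/2\rfloor}{9}\,J_{\rm opt}\qquad\text{and}\qquad J\ge\frac{\lambda}{32N}.
$$

*Proof.* *Step 1: the models.* At time 1 each node obtains a reading, which is $0$, a symbol $\star$, or one of its items. Later measurements are constant. Let $\alpha=1/(4N)$, let $\mathcal T$ be the set of all transversals, and put

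$$
\rho=\min\Big\{\frac{\alpha}{|\mathcal I|},\ \frac{\alpha}{64\,bN^2|\mathcal T|}\Big\}.
$$

The vector $Y$ of readings has the following law $\mu$, which does not depend on $z$.

| Value of $Y$ | Probability of each such value |
|---|---|
| $\star$ at one node and $0$ elsewhere | $\alpha$ |
| One item at its owner and $0$ elsewhere | $\alpha/\lvert\mathcal I\rvert$ |
| The items of a transversal at their owners and $\star$ elsewhere | $\rho$ |
| The zero vector | The remainder, which is at least $1/2$ |

Identify each transversal with its vector. Let $\Lambda$ be the look-ahead, take $\lambda\ge1$, and set

$$
\sigma_j=\frac{\lambda^{-j}}{\Lambda+1},\qquad T_j=\Big\lceil\frac{2\lambda}{\rho\sigma_j}\Big\rceil.
$$

The horizon consists of time 1 followed by stages $j=1,\dots,m$ of lengths $T_j+\Lambda$. Let $\zeta$ be uniform on $[0,1]$ and independent of $Y$. Put $x_1=Y$ and, during stage $j$,

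$$
x_k=\begin{cases}Y&\text{if }\zeta\le\sigma_{j+1},\text{ or if }Y\text{ is a request of stage }j\text{ and }\zeta\le\sigma_j,\\0&\text{otherwise.}\end{cases}
$$

For each $Y$, the threshold on $\zeta$ is nonincreasing in time. Thus $x_k$ is a Markov chain that either stays where it is or jumps to the absorbing zero vector. Node $i$ measures one component of $x_1$. The law up to the end of stage $j$ depends on $z$ only through the requests of stages $1,\dots,j$.

*Step 2: a cheap protocol for each $z$.* At time 1, a node whose reading belongs to $Z$ sends one message to an out-neighbor. If that neighbor's reading is nonzero, it starts an exchange. Every request causes an exchange, and

$$
M^*\le\frac\alpha b+4N^2\rho|\mathcal T|\le\frac{17\alpha}{16b}.
$$

After an exchange all nodes output $p_k$. Otherwise they output $\mu$ at time 1, and $(1-\sigma_{j+1})\delta_0+\sigma_{j+1}\mu$ during stage $j$, where $\delta_0$ is the point mass at zero. In this second case $Y$ is not a request, so $p_k=(1-\sigma_{j+1})\delta_0+\sigma_{j+1}\delta_Y$ during stage $j$. With $h(\mu)$ the entropy of $\mu$, joint convexity of the KLD gives

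$$
V^*\le h(\mu)\Big[1+\sum_{j=1}^m(T_j+\Lambda)\sigma_{j+1}\Big]\le h(\mu)\big[1+m(1+2/\rho)\big].
$$

This bound depends only on $N$. For $\lambda\ge\lambda_0(N)$ it is at most $\lambda\alpha/(16b)$. Hence, for every $z$,

$$
J_{\rm opt}\le\frac{9\lambda\alpha}{8b}. \tag{16}
$$

*Step 3: the cost of the design.* Fix the seeds. Call a reading of a node *active by time $k$* if the node, having that reading and receiving nothing, sends a message by time $k$. The network is silent up to time $k$ exactly when none of its readings is active by then.

Let $k_j$ be the $T_j$-th time of stage $j$, and let $I_j'$ be the set of items active by $k_j$. Say that stage $j$ *fails* if some reading $0$ or $\star$ is active by $k_j$, or if some request of stage $j$ is disjoint from $I_j'$. Put $I_j=I_j'$ before the first failure, and $I_j=\mathcal I$ from then on. By the look-ahead restriction, these sets satisfy the hypotheses of Proposition 4. We claim that

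$$
J\ge\lambda\alpha\,|I_m|/|\mathcal I|. \tag{17}
$$

If no stage fails, each active item causes a message on the input consisting of that item alone. This gives (17). If a reading $0$ or $\star$ is active by some $k_j$, then $M\ge\alpha$, which also gives (17).

In the remaining case there is a request $F$ of some stage $j$ on which the network is silent up to $k_j$. For each node $i$, let $F^{(i)}$ be the input that keeps node $i$'s reading from $F$ and is zero elsewhere. It has probability at least $\rho$, and the network is silent on it up to $k_j$ as well. Node $i$ therefore outputs the same estimate on $F$ and on $F^{(i)}$.

During stage $j$, the centralized posterior gives the state $F$ mass $\sigma_j$ on input $F$, and mass zero on input $F^{(i)}$. Suppose that the common estimate gives it mass $w$. Since $D(p\|q)\ge\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, the two divergences sum to at least

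$$
(\sqrt{\sigma_j}-\sqrt w)^2+w\ge\sigma_j/2.
$$

Summing over the first $T_j$ times of the stage and over the weighted nodes gives $V\ge\rho T_j\sigma_j/2\ge\lambda$. This completes the proof of (17).

Average (17) over $z$ and the seeds. By Proposition 4, some $z$ has $J\ge\lambda\alpha/8=\lambda/(32N)$. Comparison with (16) finishes the proof. ∎

Thus, for large $\lambda$, the best ratio attainable with bounded look-ahead is $\Theta(N)$ on networks of bounded radius. On every connected bidirectional network, Algorithm 1 attains the best ratio up to a factor $O(\log^2N)$.

Finally, tuning a fixed threshold cannot give a guarantee of this kind.

**Proposition 5.** Consider the test of [1], in which a node transmits when the KLD between its posterior and its predicted reference exceeds a fixed threshold, the initial reference being the prior. There are finite-state two-node models and prices $\lambda$ for which $J/J_{\rm opt}$ is arbitrarily large for every threshold and every fusion rule at the receiving node.

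*Proof.* Node 1 observes the state exactly, node 2 observes nothing, and $\omega_2=1$. Let $\lambda$ be a positive integer. For the first $\lambda$ times, the states are independent and uniform on four points. For the next $\lambda^2$ times, the state is one fresh fair bit, held constant.

In the first phase, the divergence at the first test of each time is $\log4$. A threshold below $\log4$ therefore causes at least $\lambda$ messages, so $J\ge\lambda^2$. With any other threshold node 1 never transmits, so $J\ge\lambda^2\log2$. Sending a single message at the start of the second phase gives $J_{\rm opt}\le\lambda(1+\log4)$. Let $\lambda\to\infty$. ∎

## VI. Conclusion

Letting each node transmit in proportion to the loss it expects yields a competitive ratio that depends only on the network, for every model with finite mutual information. The result counts messages of unrestricted size and assumes that communication is fast relative to sampling. Among designs with bounded look-ahead, the worst-case ratio is optimal up to a constant on networks of bounded radius, and up to $O(\log^2N)$ on all connected bidirectional networks. Three questions remain open: (1) whether the logarithmic factors can be removed; (2) whether a similar guarantee holds with one hop per sampling interval, or when bits are counted; (3) for which nonlinear models the statistic (3) can be approximated efficiently.
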